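\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,mdframed,algorithm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Vote}{Vote}

\title{Optimal Lifelong Learning of Nonlinear Representations\\
under Arbitrary Input Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lifelong learner meets $m$ classification tasks one after another and must solve each to
error $\eps$ before seeing the next. When the tasks share $k$ features of a $d$-dimensional
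input, Cao, Liu and Vempala gave a sample bound of $\tilde O((dk^{1.5}+km)/\eps)$, assuming
that the input distribution makes error proportional to angle. We remove this assumption and
determine the sample complexity that results. For $k$ shared ReLU features and an arbitrary
unknown input distribution,
\[
O\left(\frac{dk\log(k/\eps)+m\,(k+\log(m/\delta))}{\eps}\right)
\]
examples suffice to solve all tasks with probability $1-\delta$. For linear features,
$\log(k/\eps)$ becomes $\log(1/\eps)$. The learner tolerates label noise at a rate
proportional to $\eps$, and after every task it returns exactly $k$ features that serve all
tasks seen so far. Both bounds are optimal up to a constant factor for $6\le k\le d$, small
$\eps$ and $\delta$, and $k\log(1/\eps)\le m\le\delta\eps^{-k}$. They follow from a general
theorem that bounds the cost of lifelong learning by the VC dimension of the corresponding
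batch multi-task problem. The algorithm is not polynomial-time, and no algorithm with these
guarantees is, unless $\mathsf{NP}=\mathsf{RP}$.
\end{abstract}

\section{Introduction}

A learner that solves many related problems should need less data for the later ones than for
the earlier ones. This is the aim of \emph{lifelong} learning \cite{TM95}. The usual way to
relate the problems is through a shared representation, such as a hidden layer on top of which
every task is a linear classifier. Ideally the learner pays once for the hidden layer, and pays
for each task only what the linear classifier costs. The difficulty is that tasks come in an
arbitrary order and cannot be revisited, so the learner has to decide during each task whether
it already knows enough about the representation.

Balcan, Blum and Vempala \cite{BBV15} analyzed this problem for linear features and log-concave
inputs. Cao, Liu and Vempala \cite{CLV22} reduced the sample complexity to
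$\tilde O((dk^{1.5}+km)/\eps)$ with $2k$ features. Their bound for nonlinear features is the
same given an oracle that refines the representation, and a factor $k$ larger without one. Both
papers are geometric. They require a \emph{well-spread} input distribution, under which the
probability that two halfspaces disagree is within constant factors of the angle between them.
An accurate classifier then reveals its weight vector, and the span of such vectors
approximates the shared subspace. The requirement fails for every finitely supported
distribution, including the uniform distribution on the Boolean cube. For nonlinear features
it is needed in the function space spanned by the features.

This leaves three questions.
\begin{mdframed}
\begin{itemize}
\item Does lifelong learning need any assumption on the input distribution?
\item How many more examples do nonlinear features require than linear ones?
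\item What does it cost to receive the tasks in sequence instead of all at once?
\end{itemize}
\end{mdframed}

We show that no assumption is needed, and that ReLU features add $\Theta(dk\log(k)/\eps)$
examples over the learner's whole lifetime. For a general class of representations, the
sequential problem is controlled by the VC dimension that controls the batch problem. The part
of this dimension due to the representation is multiplied by $\log(1/\eps)$, and the part due to
the individual tasks is not. The logarithm is necessary already for linear features.

\subsection{Problem Settings}\label{sec:setting}

Let $X=\R^d$ and $\sign(0)=+1$. A representation $\bm W$ specifies features
$\bm\sigma_{\bm W}:X\to\R^k$, and with them the classifiers
\[
H_{\bm W}=\{\bm x\mapsto\sign\langle\bm c,\bm\sigma_{\bm W}(\bm x)\rangle:\bm c\in\R^k\}.
\]
The two main cases have $\bm W\in\R^{k\times d}$. \emph{Linear} features are
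$\bm\sigma_{\bm W}(\bm x)=\bm W\bm x$, and \emph{ReLU} features are
$\bm\sigma_{\bm W}(\bm x)=\max(\bm W\bm x,0)$, taken coordinatewise.

The tasks are distributions $P_1,\dots,P_m$ on $X\times\{\pm1\}$, fixed before learning starts.
As in \cite{CLV22}, they have a common unknown marginal $D$ on $X$. Write
$\err_t(h)=\Prob_{(\bm x,y)\sim P_t}[h(\bm x)\ne y]$. The tasks have \emph{noise level} $\eta$
if there are $\bm W^*$ and $f_1^*,\dots,f_m^*\in H_{\bm W^*}$ with $\err_t(f_t^*)\le\eta$ for
all $t$. The classification model of \cite{CLV22} is the case $\eta=0$.

The learner knows the class of representations, $m$, and $\eps,\delta\in(0,1/2]$. During task
$t$ it draws independent examples from $P_t$ for as long as it likes. It then outputs a
predictor and loses access to $P_t$. With probability at least $1-\delta$, all $m$ predictors
must have error at most $\eps$. Its \emph{sample complexity} is the largest total number of
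examples it can draw, including those whose labels it ignores.

We also consider \emph{$\kappa$-bounded drift}, for an integer $\kappa\ge1$. Here task $t$ has
its own marginal $D_t$, with $D_t(E)\le\kappa D(E)$ for every event $E$. The learner knows
$\kappa$ and may draw unlabeled points from $D$ before the first task. For $\kappa=1$ this is
the model above, since the unlabeled points can be taken from the first task.

\subsection{Main Results}

\begin{mdframed}
\begin{thm}[Upper Bound]\label{thm:main}
Let $\lambda=\log(1/\eps)$ for linear features and $\lambda=\log(k/\eps)$ for ReLU features.
There is a lifelong learner with sample complexity
\begin{equation}\label{eq:main}
O\left(\frac{dk\lambda+m\,(k+\log(m/\delta))}{\eps}\right)
\end{equation}
that has the following guarantee for every distribution $D$ on $\R^d$ and every sequence of
$m$ tasks with noise level $10^{-7}\eps$. With probability at least $1-\delta$, after each
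task $t$ it returns a matrix $\bm W\in\R^{k\times d}$ and $f_1,\dots,f_t\in H_{\bm W}$ such that
$\err_i(f_i)\le\eps$ for all $i\le t$.
\end{thm}
\end{mdframed}

Every term of \eqref{eq:main} is necessary, including the logarithms.

\begin{mdframed}
\begin{thm}[Lower Bound]\label{thm:lower}
There is a constant $\eps_0>0$ such that the following holds for both kinds of features. Let
$6\le k\le d$, $\eps\le\eps_0$, $\delta\le1/100$ and $k\log(1/\eps)\le m\le\delta\eps^{-k}$.
Any lifelong learner that works for all $D$ has sample complexity
$\Omega\big((dk\lambda+m(k+\log(m/\delta)))/\eps\big)$. This holds even if there is no noise,
the learner is told $D$, and it may output arbitrary predictors.
\end{thm}
\end{mdframed}

\paragraph{Sample complexity.}
Compared with the main theorem of \cite{CLV22}, Theorem~\ref{thm:main} drops the distributional
assumption, allows noise, and replaces $k^{1.5}$ by $k$. (The lower bound
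$\Omega(dk^{1.5}/\eps)$ stated there concerns learners that use a single-task learner as a
black box, which ours does not.) It is derived from Theorem~\ref{thm:general}, which applies to
any class of representations whose $j$-task VC dimension is at most $p+qj$ for all $j$, and
gives sample complexity
\[
O\left(\frac{p\log(1/\eps)+m\,(q+\log(m/\delta))}{\eps}\right).
\]
This covers features computed by deep ReLU networks (Appendix~\ref{app:deep}). Under
$\kappa$-bounded drift, the same bound with $\log(\kappa/\eps)$ in place of $\log(1/\eps)$ holds
for the number of labeled examples. That dependence on $\kappa$ is also optimal
(Theorem~\ref{thm:lowerlinear}).

\paragraph{Representation refinement.}
Our refinement step returns $k$ features of the same form as the true ones, and it uses no
labels. We do not retain the polynomial running time that \cite{CLV22} obtain for refining
linear features. Our algorithm takes exponential time and stores some past examples.
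Theorem~\ref{thm:hard} shows that returning $k$ features under arbitrary distributions is
NP-hard already for $k=3$.

\paragraph{Proof techniques.}
Without a well-spread distribution, the labels need not determine the weight vectors even
approximately, so we do not estimate them. We keep the set of representations that are still
possible, and measure its size by a weighted count of the multi-task samples that it shatters.
A new sample either reduces this count sharply or belongs to a family of VC dimension
comparable to that of a single task with known features. The count is taken over one unlabeled
pool, which is small enough to be charged to the first task.

\subsection{Related work}

Table~\ref{tab:compare} lists the closest results. Wang, Zhang and Vinayak \cite{WZV25} extend
the model to general classes and well-specified noise. Their bound on the samples needed for
excess risk $\eps$ is $\tilde O((mC_F+\Xi^2C_H+\Xi^3C_F)/\eps^2)$. Here $C_H$ and $C_F$ are the
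metric entropies of the representations and of the output layers, and $\Xi$ is a task-eluder
dimension that depends on the input distribution. Our noise model is different, and our bound
has no factor like $\Xi$. Yang, Lei, Lee and Du \cite{YLLD22} obtain a representation cost
linear in $k$ for lifelong linear bandits on the unit ball, using Euclidean geometry. Alquier,
Mai and Pontil \cite{AMP17} bound regret averaged over tasks.

When all tasks are available together and only the average error matters, distribution-free
bounds go back to Baxter \cite{Bax00}. Aliakbarpour et al.\ \cite{ABB24} show that the
multi-task VC dimension characterizes that problem, and that it is $\Theta(dk+km)$ for linear
features and $m>k$. They also judge a representation by whether it can fit small samples, as we
do. We use their dimension to get a guarantee for every task of an arbitrary sequence.

\begin{table}[htb]
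\centering\small
\begin{tabular}{lllll}
\toprule
Method & Input & Features & Number & Total samples\\
\midrule
\cite{BBV15} & log-concave & linear & $k$ & $\tilde O(dk^2/\eps^2+km/\eps)$\\
\cite{CLV22}, basic & well-spread & nonlinear & $\tilde O(k^2)$ & $\tilde O((dk^{2.5}+k^2m)/\eps)$\\
\cite{CLV22}, refined & well-spread & linear, nonlinear & $2k$ & $\tilde O((dk^{1.5}+km)/\eps)$\\
This paper & arbitrary & linear & $k$ & $\Theta((dk\log(1/\eps)+km)/\eps)$\\
This paper & arbitrary & ReLU & $k$ & $\Theta((dk\log(k/\eps)+km)/\eps)$\\
\bottomrule
\end{tabular}
\caption{Lifelong classification with $k$ shared features. The last two rows are for the range
of Theorem~\ref{thm:lower} with $\log(m/\delta)=O(k)$.}
\label{tab:compare}
\end{table}

Several of our tools come from single-task learning. Counting shattered sets goes back to Pajor
\cite{Paj85}, and Alon, Hanneke, Holzman and Moran \cite{AHHM21} use the count as a potential.
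Hanneke \cite{Han12} and Goel, Hanneke, Moran and Shetty \cite{GHMS23} use the probability that
a random set is shattered. Blanchard et al.\ \cite{BEG26} combine these probabilities with
geometric weights, which is the closest precedent for our potential, and Yu and Blanchard
\cite{YB26} estimate them from data uniformly over version spaces. Our potential is built from
whole blocks of points, each with its own output layer. This is what separates the cost of the
representation from the cost of a task. Predictions within a task use the one-inclusion method
\cite{HLW94}, aggregated as by Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{ACSZ23}.
Drift is handled by a coupling familiar from smoothed online learning \cite{HRS21}.

\paragraph{Notation.}
Logarithms are natural, $[m]=\{1,\dots,m\}$, and all hidden constants are universal. A
\emph{sample} is a finite sequence of labeled points. Points may repeat, and a \emph{labeling}
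of a sequence assigns a label to each position. We write $(T,\bm y)$ for the point sequence $T$
with labeling $\bm y$. For abstract classes we assume that the events below are measurable. For
linear and ReLU features this is automatic, because the conditions that our algorithm tests are
semialgebraic.

\section{Algorithms}

Section~\ref{sec:basic} gives a learner for general classes of representations.
Section~\ref{sec:refine} specializes it to linear and ReLU features and adds refinement.

\subsection{Lifelong Learning by Counting Shattered Blocks}\label{sec:basic}

In this subsection $H_{\bm W}$ can be any nonempty class of $\pm1$-valued functions.

\begin{definition}
Let $p,q\ge1$ be integers. A set $\cW$ of representations has \emph{type $(p,q)$} if, for every
$j\ge1$, the class
\[
\{(i,\bm x)\mapsto f_i(\bm x)\ :\ \bm W\in\cW,\ f_1,\dots,f_j\in H_{\bm W}\}
\]
of functions on $[j]\times X$ has VC dimension at most $p+qj$.
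\end{definition}

The algorithm is given a union $\cW=\cW^1\cup\dots\cup\cW^K$ of sets of type $(p,q)$. The case
$K>1$ is needed only to get the exact logarithm for ReLU features. Its parameters are
\begin{equation}\label{eq:params}
\begin{gathered}
\nu=\left\lceil\frac{264}{\eps}\right\rceil,\qquad
A=\log(2K)+12p\log(4e^4\kappa\nu),\qquad
b=q+\left\lceil\log\frac{5(m+A+1)}{\delta}\right\rceil,\\
s=24b,\qquad n=\nu s,\qquad
M=\left\lceil\frac{32A}{s}\right\rceil+80,\qquad
J=\left\lfloor\frac{12p}{s}\right\rfloor .
\end{gathered}
\end{equation}
Roughly, $A/\eps$ will be the cost of the representation and $s/\eps$ the cost of one task.

\paragraph{Fitting and shattering.}
A representation $\bm W$ \emph{fits} a sample $Z$ if some $f\in H_{\bm W}$ mislabels at most $b$
of its entries. For $\cV\subseteq\cW$, let $\cV[Z]$ be the set of members of $\cV$ that fit $Z$.
We say that $\cV$ \emph{shatters} a tuple $(T_1,\dots,T_j)$ of point sequences if, for all
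labelings $\bm y_1,\dots,\bm y_j$, a single $\bm W\in\cV$ fits each of the samples
$(T_i,\bm y_i)$. Different samples may use different members of $H_{\bm W}$. For $j=0$ the
condition means $\cV\neq\emptyset$.

\paragraph{The potential.}
The \emph{pool} consists of $M$ \emph{batches}, each of $4\kappa n$ independent points from $D$.
A \emph{block} $I$ is a set of $s$ positions within one batch, and $G_I$ is the sequence of
points at those positions. A \emph{witness} is a tuple $B=(a;I_1,\dots,I_j)$, where $a\in[K]$,
$0\le j\le J$, and the $I_i$ are blocks. We say that $\cV$ shatters $B$ if $\cV\cap\cW^a$
shatters $(G_{I_1},\dots,G_{I_j})$. Define
\[
w(B)=\left(\frac{e^{3s}}{M}\right)^{j},\qquad
\Psi(\cV)=\sum_{B\text{ shattered by }\cV}w(B).
\]
The samples that are \emph{plausible} for $\cV$ form the family
\[
\cP_\cV=\{Z:\Psi(\cV[Z])\ge e^{-s}\Psi(\cV)\}.
\]
This family is \emph{hereditary}, meaning closed under permuting and deleting entries.

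\paragraph{Prediction within a task.}
For a hereditary family $\cP$ and a point sequence $S$, let $\dim(\cP,S)$ be the largest length
of a subsequence of $S$ all of whose labelings belong to $\cP$, or $0$ if there is none. The
next lemma is the argument of \cite{ACSZ23} in the form we need. Appendix~\ref{app:vote} gives
the rule and the proof.

\begin{lemma}\label{lem:vote}
There is a rule $\Vote(\cP,Z)$, returning a classifier, with the following property. Let $\cP$
be hereditary, let $P$ be any distribution on $X\times\{\pm1\}$, and let
$Z=(S,\bm y)\sim P^{2n}$. For all $u,v>0$,
\[
\Prob\left[Z\in\cP,\ \ \dim(\cP,S)\le v,\ \ \err_P(\Vote(\cP,Z))>\frac{8(v+u)}{n}\right]
\le2e^{-u}.
\]
\end{lemma}

Algorithm~\ref{alg:basic} draws samples of a fixed size from the current task until one of them
is plausible. Each implausible sample is used to discard representations.

\begin{algorithm}[htb]
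\caption{Lifelong Learning by Counting Shattered Blocks}\label{alg:basic}
\textbf{Input:} $\cW^1,\dots,\cW^K$ and $p,q,m,\kappa,\eps,\delta$.

Draw the pool and set $\cV=\cW$. For $t=1,\dots,m$, repeat the following \emph{round} until
task $t$ is finished.
\begin{enumerate}
\item Draw a fresh sample $Z$ of $2n$ examples from $P_t$.
\item If $Z\in\cP_\cV$, output $h_t=\Vote(\cP_\cV,Z)$ and finish the task.
\item Otherwise, \emph{update} $\cV\leftarrow\cV[Z]$.
\end{enumerate}
\end{algorithm}

\subsection{Refinement to Exactly $k$ Features}\label{sec:refine}

A \emph{gate} is a map $\bm\chi:X\to\{0,1\}^k$. For a fixed gate, let $\cW^{\bm\chi}$ be the
set of representations with features
\[
\bm x\mapsto\big(\chi_l(\bm x)\langle\bm w_l,\bm x\rangle\big)_{l\in[k]},
\qquad \bm w_1,\dots,\bm w_k\in\R^d .
\]
Linear features use the all-ones gate. ReLU features with rows $\bm w_l$ use the gate
$\bm\chi^{\bm W}(\bm x)=(\mathbf 1[\langle\bm w_l,\bm x\rangle\ge0])_{l\in[k]}$.
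Algorithm~\ref{alg:refine} selects finitely many gates, runs Algorithm~\ref{alg:basic}, and
fits one network to the resulting predictors on unlabeled data. Below, $C$ is a sufficiently
large constant.

\begin{algorithm}[htb]
\caption{Lifelong Learning with Refinement to $k$ Features}\label{alg:refine}
\textbf{Input:} $d,k,m,\eps,\delta$. Set $\alpha=\eps/12$ and
$N=\lceil C(dk\lambda+\log(m/\delta))/\eps\rceil$.
\begin{enumerate}
\item Draw two independent sequences $U_0,U_1$ of $N$ points from the first task.
\item For linear features, choose only the all-ones gate. For ReLU features, choose one gate
$\bm\chi^{\bm W}$ for each possible restriction of such a gate to $U_0$.
\item Run Algorithm~\ref{alg:basic} on the sets $\cW^{\bm\chi}$ of the chosen gates, with
$(p,q)=(9dk,9k)$, $\kappa=1$, accuracy $\alpha$ and failure probability $\delta/3$.
\item After it outputs $h_t$, return a linear (respectively ReLU) representation $\bm W$ and
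$f_1,\dots,f_t\in H_{\bm W}$ such that each $f_i$ differs from $h_i$ on at most $5\alpha N$
entries of $U_1$. If none exist, return anything.
\end{enumerate}
\end{algorithm}

\section{Theoretical Guarantees}

The general guarantee is as follows.

\begin{thm}[General Representations]\label{thm:general}
Let $\cW$ be a union of $K$ sets of type $(p,q)$, and let
$\Gamma=p\log(\kappa/\eps)+\log K$. Suppose that the tasks have $\kappa$-bounded drift and noise
level $10^{-5}\eps$ with respect to $\cW$. With probability at least $1-\delta$,
Algorithm~\ref{alg:basic} achieves $\err_t(h_t)\le\eps$ for all $t\in[m]$. On every run it draws
\[
O\left(\frac{\Gamma+m(q+\log(m/\delta))}{\eps}\right)\text{ labeled and }\
O\left(\frac{\kappa(\Gamma+q+\log(m/\delta))}{\eps}\right)\text{ unlabeled examples.}
\]
\end{thm}

We prove it in Section~\ref{sec:proofgeneral} and deduce Theorem~\ref{thm:main} in
Section~\ref{sec:proofmain}. There we also prove the following limit on running time, which is
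a direct consequence of known hardness results.

\begin{thm}[Hardness of Exact Refinement]\label{thm:hard}
Suppose that a randomized learner has the guarantee of Theorem~\ref{thm:main} for $k=3$ linear
features and $\delta=1/3$, outputs rational weights, and runs in time polynomial in $d$, $m$,
$1/\eps$ and the bit length of the examples. Then $\mathsf{NP}=\mathsf{RP}$.
\end{thm}

\subsection{Proof of the Guarantee for General Representations}\label{sec:proofgeneral}

\paragraph{Proof idea and plan.}
Suppose first that $\cW$ is finite and that the potential is $|\cV|$. There can then be only
about $\log|\cW|/s$ updates. Also, one representation fits few labelings of a long sequence, so
not all of these labelings can be fitted by an $e^{-s}$ fraction of $\cV$. The plausible samples
therefore have dimension $O(s)$ and can be learned from $O(s/\eps)$ examples.

For infinite $\cW$, witnesses take the place of representations. Lemmas~\ref{lem:length}
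and~\ref{lem:updates} bound their length and total weight. A witness $B$ survives a sample $Z$
when $\cV[Z]$ still shatters it. Unlike a representation, a witness may survive all labelings of
a long sequence. If this is typical for random sequences, however, $B$ can be extended by one
more block of the pool, and its extensions weigh much more than $B$ does. Such witnesses thus
carry a tiny share of the potential (Lemma~\ref{lem:wide}). The finite argument applies to the
others (Lemma~\ref{lem:dim}).

We use Sauer's lemma in this form: if $Y\subseteq\{\pm1\}^\ell$ has VC dimension at most $v$,
then
\begin{equation}\label{eq:sauer}
|Y|\le\sum_{i\le v}\binom{\ell}{i}\le4^v\sum_{i}\binom{\ell}{i}4^{-i}=4^v(5/4)^\ell .
\end{equation}

\begin{lemma}\label{lem:length}
If a subset of some $\cW^a$ shatters a tuple of $j$ sequences of length $s$, then $j\le J$.
\end{lemma}

\begin{proof}
Let $\ell=js$ with $j\ge1$. Every labeling of the $\ell$ entries is within Hamming distance
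$bj$ of a labeling produced by the $j$-task class of $\cW^a$. We bound both the number of these
labelings and the size of a Hamming ball by \eqref{eq:sauer}, and get
\[
2^\ell\le4^{p+qj}(5/4)^\ell\cdot4^{bj}(5/4)^\ell .
\]
Since $\log_2(32/25)>1/3$ and $q\le b$, this gives $\ell\le6p+12bj=6p+\ell/2$. Hence
$js\le12p$.
\end{proof}

\begin{lemma}\label{lem:updates}
The total weight of all witnesses is at most $e^A$. Algorithm~\ref{alg:basic} makes at most
$F=\lfloor A/s\rfloor+1$ updates, and so has at most $R=m+F$ rounds.
\end{lemma}

\begin{proof}
There are $M\binom{4\kappa n}{s}\le M(4e\kappa\nu)^s$ blocks. The total weight is therefore at
most
\[
K\sum_{j=0}^J(4e^4\kappa\nu)^{sj}\le2K(4e^4\kappa\nu)^{12p}=e^A .
\]
A nonempty $\cV$ shatters some witness with $j=0$, so $\Psi(\cV)\ge1$. If $\cV$ is empty, then
$\Psi(\cV)=0$, every sample is plausible, and no update occurs. Each update divides $\Psi$ by
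at least $e^s$. Just before the $i$-th update we thus have $1\le\Psi(\cV)\le e^{A-(i-1)s}$,
which gives $i\le F$. Every round without an update finishes a task.
\end{proof}

Note that $R\le m+A+1\le\delta e^b/5$ by \eqref{eq:params}.

Fix $\cV$ and a witness $B=(a;I_1,\dots,I_j)$. Call a point sequence $T$ \emph{free} if
$\cV[(T,\bm y)]$ shatters $B$ for every labeling $\bm y$. Equivalently, $\cV\cap\cW^a$ shatters
$(G_{I_1},\dots,G_{I_j},T)$. Subsequences of free sequences are free. Let $r_B(S)$ be the
largest length of a free subsequence of $S$, or $0$ if there is none. The function $r_B$ depends
on $\cV$, which we omit from the notation. For fixed $\cV$, it depends on the pool only through
the blocks of $B$.

\begin{lemma}\label{lem:conc}
If $S$ is a sequence of independent points, then for every real $z$,
\[
\E\,e^{z\,r_B(S)}\le\exp\big((e^z-1)\,\E\,r_B(S)\big).
\]
\end{lemma}

\begin{proof}
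Let $S^{-i}$ be $S$ without its $i$-th entry. By \cite[Theorem~6.12]{BLM13}, the displayed
inequality holds for every nonnegative function $r$ of independent variables that is
\emph{self-bounding}, meaning that
\[
0\le r(S)-r(S^{-i})\le1\ \text{ for all }i,\qquad\sum_i\big(r(S)-r(S^{-i})\big)\le r(S).
\]
Fix a longest free subsequence of $S$. Deleting one of its entries lowers $r_B$ by at most one,
and deleting any other entry leaves $r_B$ unchanged. So $r_B$ is self-bounding.
\end{proof}

Call $B$ \emph{wide} for $\cV$ if $\E\,r_B(S)\ge2s$ for a fresh $S\sim D^{4\kappa n}$. Call a
nonempty $\cV$ \emph{regular} if its wide witnesses have total weight at most
$5e^{-3s}\Psi(\cV)$.

\begin{lemma}[Wide Witnesses]\label{lem:wide}
With probability at least $1-e^{-s}$, every nonempty set $\cV$ reached by
Algorithm~\ref{alg:basic} is regular.
\end{lemma}

\begin{proof}
The sets reached by the algorithm depend on the pool, so we first place them in a small family
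that does not. Generate independent samples $Z_{t,i}\sim P_t^{2n}$ for $(t,i)\in[m]\times[R]$,
independently of the pool. Give the algorithm $Z_{t,i}$ if its $i$-th round falls in task $t$.
This does not change the law of the run. Condition on all these samples. A \emph{candidate} is
a set obtained from $\cW$ by requiring a fit to at most $F$ of them. Every $\cV$ reached is a
candidate, and the number of candidates is at most
\[
(mR+1)^F\le R^{2F}\le e^{2bF}\le e^{A+s}.
\]

Fix a candidate $\cV$ and a witness $B$. Since $B$ specifies only positions, neither object
depends on the pool. Say that the pair $(\cV,B)$ is \emph{missed} if $B$ is wide for $\cV$ but
fewer than $M/4$ batches contain a block $I$ with $G_I$ free.

Condition on the batches used by $B$. There are at most $J\le A/s\le M/4$ of them, and they
determine $r_B$ and whether $B$ is wide. Suppose it is. The other batches are independent, and
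Lemma~\ref{lem:conc} with $z=-1$ shows that each such batch $S$ satisfies
\[
\Prob[r_B(S)<s]\le\exp\big(s-2s(1-1/e)\big)\le e^{-s/4}.
\]
A batch with $r_B(S)\ge s$ contains a free block. If the pair is missed, more than $M/2$ of
the other batches must therefore have $r_B(S)<s$. Using $s\ge24$ and the choice of $M$,
\[
\Prob[(\cV,B)\text{ is missed}]\le2^Me^{-sM/8}\le e^{-sM/16}\le e^{-2A-5s}.
\]
The weights are deterministic. Hence the sum of $w(B)$ over all missed pairs has expectation at
most $e^{A+s}\cdot e^A\cdot e^{-2A-5s}=e^{-4s}$. By Markov's inequality, with probability at
least $1-e^{-s}$ this sum is at most $e^{-3s}$. Assume that it is.

Let $\cV$ be a nonempty candidate, and let $B$ be wide for $\cV$ and not missed. There are at
least $M/4$ blocks $I$ with $G_I$ free. Appending such a block to $B$ gives a tuple shattered by
$\cV\cap\cW^a$. By Lemma~\ref{lem:length} it has at most $J$ blocks, so it is a witness and is
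counted in $\Psi(\cV)$. These extensions of $B$ have total weight at least
\[
\frac M4\cdot\frac{e^{3s}}M\,w(B)=\frac{e^{3s}}4\,w(B).
\]
Distinct witnesses have distinct extensions. So the wide witnesses that are not missed weigh at
most $4e^{-3s}\Psi(\cV)$ in total. The missed ones weigh at most
$e^{-3s}\le e^{-3s}\Psi(\cV)$.
\end{proof}

\begin{lemma}[Dimension of Plausible Samples]\label{lem:dim}
Fix the pool, a regular $\cV$ and a task $t$. For a fresh $S\sim D_t^{2n}$, with probability at
least $1-e^{-s}$ we have $\dim(\cP_\cV,S)\le32s$.
\end{lemma}

\begin{proof}
Only witnesses shattered by $\cV$ are considered in this proof. Let $B$ be one that is not wide.

Since $D_t\le\kappa D$, we can write $D$ as a mixture in which $D_t$ has weight $1/\kappa$.
Among $4\kappa n$ draws from this mixture, the number that come from $D_t$ has mean $4n$ and
variance at most $4n$. By Chebyshev's inequality it is at least $2n$ with probability at least
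$1/2$. Given which draws these are, they are independent with law $D_t$. Adding points cannot
decrease $r_B$, so
\[
\E_{S\sim D_t^{2n}}\,r_B(S)\le2\,\E_{S'\sim D^{4\kappa n}}\,r_B(S')\le4s .
\]
Lemma~\ref{lem:conc} with $z=1$ now gives
$\Prob[r_B(S)\ge10s]\le e^{4(e-1)s-10s}\le e^{-3s}$.

By Markov's inequality, with probability at least $1-e^{-s}$ the witnesses that are not wide and
have $r_B(S)\ge10s$ weigh at most $e^{-2s}\Psi(\cV)$. Adding the wide witnesses, we get
\begin{equation}\label{eq:highrank}
\sum_{B:\,r_B(S)\ge10s}w(B)\le(e^{-2s}+5e^{-3s})\Psi(\cV)\le\tfrac12e^{-s}\Psi(\cV).
\end{equation}

Assume \eqref{eq:highrank}, and let $T$ be a subsequence of $S$ of length $v$ all of whose
labelings are plausible. Put
\[
Y_B=\{\bm y\in\{\pm1\}^v:\cV[(T,\bm y)]\text{ shatters }B\}.
\]
If $Y_B$ realizes all labelings of a subsequence $T'$ of $T$, then $T'$ is free, because a
representation that fits $(T,\bm y)$ also fits its restriction to $T'$. So $Y_B$ is empty or has
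VC dimension at most $r_B(S)$.

By plausibility and \eqref{eq:highrank}, for each $\bm y$ the witnesses with $\bm y\in Y_B$ and
$r_B(S)<10s$ weigh at least $\frac12e^{-s}\Psi(\cV)$. Summing over $\bm y$ and applying
\eqref{eq:sauer},
\[
2^v\cdot\tfrac12e^{-s}\Psi(\cV)\le\sum_{B:\,r_B(S)<10s}w(B)\,|Y_B|\le4^{10s}(5/4)^v\,\Psi(\cV).
\]
Thus $v\log_2(8/5)\le1+s\log_2e+20s\le21.5s$. As $\log_2(8/5)>0.678$, we obtain $v\le32s$.
\end{proof}

These lemmas give the general theorem.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Consider a round in task $t$, and condition on the pool and the earlier rounds. This fixes
$\cV$, the family $\cP_\cV$, and whether $\cV$ is regular. The sample $Z$ is fresh. We bound the
probabilities of two bad events.

The first is that $\bm W^*$ does not fit $Z$. The number of mistakes of $f_t^*$ on $Z$ is
binomial, with mean
\[
\mu\le2n\cdot10^{-5}\eps\le48\cdot265\cdot10^{-5}\,b\le b/e^2 .
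\]
It exceeds $b$ with probability at most $(e\mu/b)^b\le e^{-b}$.

The second is that $\cV$ is regular and the round outputs a predictor with error above $\eps$.
Apply Lemma~\ref{lem:dim}, and Lemma~\ref{lem:vote} with $v=32s$ and $u=s$. Since
$8(v+u)/n=264/\nu\le\eps$, this event has probability at most $3e^{-s}$.

Take a union bound over the at most $R$ rounds and the failure event of Lemma~\ref{lem:wide}.
The total is at most $R(e^{-b}+3e^{-s})+e^{-s}\le5Re^{-b}\le\delta$. Outside these events
$\bm W^*$ is never discarded. Hence $\cV$ is always nonempty and regular, and every output has
error at most $\eps$.

By Lemma~\ref{lem:updates}, the number of labeled examples is at most
$2nR\le2\nu(A+(m+1)s)$. The pool has $4\kappa nM\le4\kappa\nu(32A+81s)$ points. Finally
$A=O(\Gamma)$, and the inequality $\log(m+A+1)\le\log m+(A+1)/m$ gives
$s=O(q+\log(m/\delta)+A/m)$. Both bounds follow.
\end{proof}

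\subsection{Proofs for Linear and ReLU Features}\label{sec:proofmain}

We need two standard results. The first is Warren's theorem \cite{War68} in the form given by
Goldberg and Jerrum \cite{GJ95}.

\begin{lemma}\label{lem:warren}
For $\ell\ge v$, any $\ell$ polynomials of degree at most $\Delta\ge1$ in $v$ real variables
take at most $(8e\Delta\ell/v)^v$ sign vectors in $\{-,0,+\}^\ell$.
\end{lemma}

The second follows from the relative deviation bounds of Vapnik and Chervonenkis
\cite[Theorem~5.1]{BBL05} and the inequality $2\sqrt{xy}\le x/2+2y$.

\begin{lemma}\label{lem:relative}
Consider a family of sets that has at most $\Pi$ distinct restrictions to any $2N$ points, and
suppose $\gamma N\ge4\log(8\Pi/\beta)$. Let $\hat D$ be the empirical distribution of $N$
independent points from $D$. With probability at least $1-\beta$, every set $E$ of the family
satisfies $D(E)\le2\hat D(E)+\gamma$ and $\hat D(E)\le2D(E)+\gamma$.
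\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We analyze Algorithm~\ref{alg:refine}. Let $\gamma=10^{-7}\eps$ and $\beta=\delta/(3m)$. Let
$\theta=1$ for linear features and $\theta=k$ for ReLU features, so that
$\lambda=\log(\theta/\eps)$.

\emph{Type.} Fix a gate $\bm\chi$. At each point $(i,\bm x)$, the $j$-task class of
$\cW^{\bm\chi}$ outputs the sign of a quadratic polynomial in $v=dk+kj$ parameters. Shattering
$9v$ points would require $2^9\le144e$ by Lemma~\ref{lem:warren}, which is false. So
$\cW^{\bm\chi}$ has type $(9dk,9k)$.

\emph{The unlabeled sequences are long enough.} Homogeneous halfspaces have VC dimension $d$, so
the ReLU gates have at most $(2eN/d)^{dk}$ restrictions to $2N$ points. For each restriction of
the gate, the single-task classifiers produce at most $(16eN/(dk))^{2dk}$ labelings, by
Lemma~\ref{lem:warren} with $2dk\ge dk+k$ variables. Consider the families
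\begin{enumerate}
\item[(i)] the sets $\{\bm\chi^{\bm W}\ne\bm\chi^{\bm W'}\}$, in the ReLU case;
\item[(ii)] the sets $\{f\ne h\}$, where $h$ is fixed and $f$ ranges over
$\bigcup_{\bm W}H_{\bm W}$.
\end{enumerate}
Each has at most $\Pi$ restrictions to $2N$ points, where
\[
\log\Pi=3dk\log\frac{16e\theta N}{dk}\le\frac{\gamma N}8+3dk\log\frac{384e\theta}{\gamma}
=\frac{\gamma N}8+O(dk\lambda).
\]
Here we used $\log x\le\zeta x+\log(1/\zeta)$ with $x=N/(dk)$ and $\zeta=\gamma/24$. For large
enough $C$ we therefore have $4\log(8\Pi/\beta)\le\gamma N$, so Lemma~\ref{lem:relative}
applies to both families. The number $K$ of chosen gates satisfies
\begin{equation}\label{eq:K}
\log K\le\log\Pi\le\gamma N=O(dk\lambda+\log(m/\delta)).
\end{equation}

\emph{The predictors.} In the ReLU case, some chosen gate $\bm\chi$ agrees with
$\bm\chi^{\bm W^*}$ on $U_0$. By Lemma~\ref{lem:relative} for family (i), with probability
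$1-\beta$ these two gates differ on a set of mass at most $\gamma$. Outside that set, the member
of $\cW^{\bm\chi}$ with weights $\bm W^*$ computes the true features. In both cases, then, the
tasks have noise level $2\gamma\le10^{-5}\alpha$ with respect to the union of the chosen sets.
Theorem~\ref{thm:general}, applied conditionally on $U_0$, gives $\err_t(h_t)\le\alpha$ for all
$t$ with probability $1-\delta/3$. By that theorem and \eqref{eq:K}, the total number of
examples, including the pool, $U_0$ and $U_1$, is bounded by \eqref{eq:main}.

\emph{Refinement.} The predictors are independent of $U_1$. With probability $1-m\beta$, the
conclusion of Lemma~\ref{lem:relative} therefore holds on $U_1$ for family (ii) with each of
$h_1,\dots,h_m$. We have $D(f_i^*\ne h_i)\le\alpha+\gamma$, and so
$\hat D(f_i^*\ne h_i)\le2\alpha+3\gamma\le5\alpha$. Thus $\bm W^*,f_1^*,\dots,f_t^*$ is a
feasible answer in step 4 for every $t$. Any feasible answer satisfies
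\[
\err_i(f_i)\le\err_i(h_i)+D(f_i\ne h_i)\le\alpha+10\alpha+\gamma\le\eps .
\]
The total failure probability is at most $\beta+\delta/3+m\beta\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
It is NP-hard to decide whether a $\pm1$ matrix is the sign pattern of a real matrix of rank at
most $3$ with no zero entries \cite{BFG09,BK15}. Given a $\pm1$ matrix with $d$ columns, let $D$
be uniform on the standard basis of $\R^d$. Take the rows and their negations as tasks, and set
$\eps=1/(2d)$. On a yes-instance the tasks share three linear features, so with probability
$2/3$ the learner's final output labels every point of every task correctly. If $\bm c$ and
$\bm c'$ are its output weights for a row and its negation, then $(\bm c-\bm c')^\top\bm W$ has
the signs of that row and no zero entry. These vectors form a certificate that can be checked in
polynomial time, and a no-instance has no such certificate.
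\end{proof}

\section{A Matching Lower Bound for All Lifelong Learners}

We start with linear features, for any number of tasks and any amount of drift.

\begin{thm}[Linear Features]\label{thm:lowerlinear}
Let $3\le k\le d$, $\delta\le1/100$, and let $\eps$ be at most a sufficiently small constant.
Suppose that a learner is told $D$ and solves all noiseless sequences of $m$ tasks with $k$
linear features and $\kappa$-bounded drift, using at most $T$ labeled examples. Then
\[
T=\Omega\left(\frac{d\min\{m,\,k\log(\kappa/\eps)\}+km
+m\min\{\log(m/\delta),\,k\log(1/\eps)\}}{\eps}\right).
\]
\end{thm}

For $\kappa\ge2^m$ the bound is $\Omega(dm/\eps)$. So if the marginals are both arbitrary and
unrelated, shared features give no saving.

\paragraph{Proof idea.}
For the first term, successive tasks ask for successive binary digits of a feature vector. A
task carries no information about the later digits, so the learner pays $\Omega(d/\eps)$ for
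each digit. For the second term, each task has new output weights. For the third, each task may
hide a small positive region, which the learner must rule out with confidence about
$1-\delta/m$.

In this section $N$ is the largest power of two not exceeding $1/(16\eps)$.

\begin{lemma}\label{lem:bits}
Consider a random sequence of noiseless tasks with the following property for each
$t\le m_0$. The earlier tasks determine $D_t$, a set of $g$ \emph{critical} points of mass
$1/(gN)$ each, and the labels of all other points in the support. Given the earlier tasks, the
labels of the critical points are independent and uniform. If a learner solves all the tasks
with probability $1-\delta$ from at most $T$ labeled examples, then $T\ge m_0gN/2$.
\end{lemma}

\begin{proof}
Each draw in these tasks is critical with probability $1/N$, whatever happened before it. So the
learner sees at most $T/N$ critical points in expectation. It mislabels each unseen one with
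probability $1/2$. The expected number of mislabeled critical points is thus at least
$(m_0g-T/N)/2$. When all tasks are solved, this number is at most $m_0\eps gN\le m_0g/16$. Its
expectation is therefore at most $m_0g(1/16+\delta)\le m_0g/4$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowerlinear}]
It suffices to prove each of the three terms separately.

\emph{First term.} Let $\kappa'$ be the largest power of two not exceeding $\kappa$, and write
$\kappa'N=2^L$. Then $L=\Omega(\log(\kappa/\eps))$. Let $D$ be uniform on the points
$(\bm e_i,z)\in\R^{d-1}\times\R$ with $i\in[d-1]$ and $z\in[2^L]$. Draw
$\bm v_1,\dots,\bm v_{k-1}$ independently and uniformly from $[0,1)^{d-1}$. For
$(a,l)\in[k-1]\times[L]$, in lexicographic order, present the task with weight vector
$(2^l\bm v_a,-1)$. Stop after $m_0=\min\{m,(k-1)L\}$ tasks, and repeat the last one if $m>m_0$.
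All weight vectors lie in the span of $(\bm 0,1)$ and the $k-1$ vectors $(\bm v_a,0)$.

In task $(a,l)$, the point $(\bm e_i,z)$ is positive exactly when
\[
z\le\lfloor2^lv_{ai}\rfloor=2\lfloor2^{l-1}v_{ai}\rfloor+(\text{$l$-th binary digit of }v_{ai}).
\]
Given the first $l-1$ digits, the only undetermined label for index $i$ is at
$z_i=2\lfloor2^{l-1}v_{ai}\rfloor+1\in[2^L]$, and that label is given by the $l$-th digit.
Split $[2^L]$ into $\kappa'$ intervals of length $N$. The marginal of the task chooses $i$
uniformly, and then $z$ uniformly from the interval containing $z_i$. This marginal is at most
$\kappa'D$. By induction, the earlier task distributions determine the earlier digits and depend
on no others. Lemma~\ref{lem:bits} with $g=d-1$ gives $T\ge m_0(d-1)N/2$.

\emph{Second term.} Work in a fixed $k$-dimensional subspace. Let the common marginal be uniform
on the points $(\bm e_i,z)$ with $i\in[k-1]$ and $z\in[N]$. Give each task the weight vector
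$(\bm u,-1)$ for a new uniform $\bm u\in\{0,1\}^{k-1}$. The points with $z=1$ are critical, so
Lemma~\ref{lem:bits} gives $T\ge m(k-1)N/2$.

\emph{Third term.} Let $g=\lfloor(k-1)/2\rfloor$ and $Q=gN$. Let the common marginal be uniform
on the points $(1,z,\dots,z^{2g})$ with $z\in[Q]$, placed in a fixed subspace of dimension
$2g+1\le k$. Choose the tasks independently. With probability $1/2$ a task is \emph{empty}, and
all its labels are negative. Otherwise it is positive exactly on a uniformly random $g$-element
set $I\subseteq[Q]$. This labeling is realized by the polynomial
$\frac12-\prod_{a\in I}(z-a)^2$.

Let $n_0=\lfloor8T/m\rfloor$. On any run, at most $m/8$ tasks use more than $n_0$ examples.
Generate the stream of points of each task in advance, and let $u_t$ count the points absent
from the first $n_0$ entries of stream $t$. Its mean is
\[
\mu=Q(1-1/Q)^{n_0}\ge Qe^{-2n_0/Q}.
\]
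If $\mu<64g$, then $n_0\ge(Q/2)\log(N/64)$, so $T=\Omega(mk\log(1/\eps)/\eps)$ and we are done.

Assume $\mu\ge64g$. The absences of different points are negatively correlated, so $u_t$ has
variance at most $\mu$. Hence $\Prob[u_t<\mu/2]\le4/\mu\le1/16$. Let $E_t$ be the event that
\begin{itemize}
\item all tasks before $t$ were solved,
\item $u_t\ge\mu/2$, and
\item if task $t$ were empty, the learner would solve it using at most $n_0$ examples.
\end{itemize}
This event is determined by the past, the learner's coins and stream $t$, so it is independent
of the target of task $t$. It occurs whenever all tasks are solved, task $t$ is empty and uses
at most $n_0$ examples, and $u_t\ge\mu/2$. Therefore
\[
\sum_{t=1}^m\Prob[E_t]\ge m\left(\frac12-\delta-\frac18-\frac1{16}\right)\ge\frac m4 .
\]
Given $E_t$, the probability that task $t$ is not empty and $I$ avoids the first $n_0$ entries
of its stream is at least
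\[
\frac12\left(\frac{\mu/2-g}{Q}\right)^g\ge\frac12\left(\frac{\mu}{4Q}\right)^g
\ge\frac12\,4^{-g}e^{-2n_0/N}.
\]
In that case the learner behaves as on the empty task, and its predictor is positive on mass at
most $\eps$. Since $I$ has mass $1/N\ge16\eps$, its first failure occurs at task $t$. These
events are disjoint for different $t$, so
\[
\delta\ge\frac m8\,4^{-g}e^{-2n_0/N}.
\]
This gives $\log(m/\delta)=O(\eps T/m+k)$. By the second term $k=O(\eps T/m)$, and so
$T=\Omega(m\log(m/\delta)/\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For linear features, apply Theorem~\ref{thm:lowerlinear} with $\kappa=1$.

Since $z=\max(z,0)-\max(-z,0)$, a layer of $k$ ReLU features can express $\lfloor k/2\rfloor\ge3$
linear features. The linear bound therefore holds for ReLU features too, and it remains to prove
$T=\Omega(dk\log(k)/\eps)$. The classifier
$\sign(-\sum_l\max(\langle\bm w_l,\bm x\rangle,0))$ is positive exactly when
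$\langle\bm w_l,\bm x\rangle\le0$ for all $l$. On the hyperplane $x_d=1$, these classifiers give
all intersections of $k$ closed halfspaces in $\R^{d-1}$. For $d-1\ge4$ that class has VC
dimension $\Omega(dk\log k)$ \cite{CMK19}. For $\eps\le1/8$ and $\delta\le1/100$, learning a
class of VC dimension $v\ge2$ takes $\Omega(v/\eps)$ examples under a fixed distribution on a
shattered set \cite{EHKV89}. Take all $m$ tasks equal and apply this to the first one.
\end{proof}

\section{Discussion}

The number of examples needed for lifelong learning can be bounded without any geometric
condition on the data. A common input distribution, or bounded drift, is enough for the batch
multi-task VC dimension to control the sequential problem. For linear features and for one
layer of ReLU features, the resulting bounds are tight.

The main remaining question is computational. Theorem~\ref{thm:hard} applies to learners that
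return exactly $k$ features, and we do not know whether a polynomial-time learner with more
general predictors can approach \eqref{eq:main} for linear features under arbitrary
distributions. We have also treated only noise below a constant fraction of the target error.
The optimal number of examples for excess risk $\eps$ at higher noise levels is not settled
here.

\begin{thebibliography}{AHHM21}\small

\bibitem[ABB+24]{ABB24} M.~Aliakbarpour, K.~Bairaktari, G.~Brown, A.~Smith, N.~Srebro and
J.~Ullman. Metalearning with very few samples per task. \emph{COLT}, 2024. arXiv:2312.13978.

\bibitem[ACSZ23]{ACSZ23} I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty and N.~Zhivotovskiy. Optimal
PAC bounds without uniform convergence. \emph{FOCS}, 2023.

\bibitem[AHHM21]{AHHM21} N.~Alon, S.~Hanneke, R.~Holzman and S.~Moran. A theory of PAC
learnability of partial concept classes. \emph{FOCS}, 2021.

\bibitem[AMP17]{AMP17} P.~Alquier, T.~T.~Mai and M.~Pontil. Regret bounds for lifelong learning.
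\emph{AISTATS}, 2017.

\bibitem[Bax00]{Bax00} J.~Baxter. A model of inductive bias learning. \emph{JAIR}, 12, 2000.

\bibitem[BBL05]{BBL05} S.~Boucheron, O.~Bousquet and G.~Lugosi. Theory of classification: a
survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 2005.

\bibitem[BBV15]{BBV15} M.-F.~Balcan, A.~Blum and S.~Vempala. Efficient representations for
lifelong learning and autoencoding. \emph{COLT}, 2015.

\bibitem[BEG+26]{BEG26} M.~Blanchard, E.~Edelman, S.~Goel, S.~Narayanan and J.~Yu. Tight
mistake-abstention tradeoffs for sequential prediction under adversarial injections.
arXiv:2611.28579, 2026.

\bibitem[BFG+09]{BFG09} R.~Basri, P.~Felzenszwalb, R.~Girshick, D.~Jacobs and C.~Klivans.
Visibility constraints on features of 3D objects. \emph{CVPR}, 2009.

\bibitem[BHLM19]{BHLM19} P.~Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian. Nearly-tight
VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 20,
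2019.

\bibitem[BK15]{BK15} A.~Bhangale and S.~Kopparty. The complexity of computing the minimum rank
of a sign pattern matrix. arXiv:1503.04486, 2015.

\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.

\bibitem[CLV22]{CLV22} X.~Cao, W.~Liu and S.~Vempala. Provable lifelong learning of
representations. \emph{AISTATS}, 2022. arXiv:2110.14098.

\bibitem[CMK19]{CMK19} M.~Csik\'os, N.~Mustafa and A.~Kupavskii. Tight lower bounds on the
VC-dimension of geometric set systems. \emph{JMLR}, 20(81), 2019.

\bibitem[EHKV89]{EHKV89} A.~Ehrenfeucht, D.~Haussler, M.~Kearns and L.~Valiant. A general lower
bound on the number of examples needed for learning. \emph{Information and Computation}, 82,
1989.

\bibitem[GHMS23]{GHMS23} S.~Goel, S.~Hanneke, S.~Moran and A.~Shetty. Adversarial resilience in
sequential prediction via abstention. \emph{NeurIPS}, 2023.

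\bibitem[GJ95]{GJ95} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of
concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.

\bibitem[Han12]{Han12} S.~Hanneke. Activized learning: transforming passive to active with
improved label complexity. \emph{JMLR}, 13, 2012.

\bibitem[HLW94]{HLW94} D.~Haussler, N.~Littlestone and M.~Warmuth. Predicting
$\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115, 1994.

\bibitem[HRS21]{HRS21} N.~Haghtalab, T.~Roughgarden and A.~Shetty. Smoothed analysis with
adaptive adversaries. \emph{FOCS}, 2021.

\bibitem[Paj85]{Paj85} A.~Pajor. \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann,
1985.

\bibitem[TM95]{TM95} S.~Thrun and T.~Mitchell. Lifelong robot learning. \emph{Robotics and
Autonomous Systems}, 15, 1995.

\bibitem[War68]{War68} H.~Warren. Lower bounds for approximation by nonlinear manifolds.
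\emph{Transactions of the AMS}, 133, 1968.

\bibitem[WZV25]{WZV25} Z.~Wang, C.~Zhang and R.~K.~Vinayak. Bridging lifelong and multi-task
representation learning via algorithm and complexity measure. arXiv:2511.01847, 2025.

\bibitem[YB26]{YB26} J.~Yu and M.~Blanchard. Distribution-free sequential prediction with
abstentions. arXiv:2602.17918, 2026.

\bibitem[YLLD22]{YLLD22} J.~Yang, Q.~Lei, J.~D.~Lee and S.~S.~Du. Nearly minimax algorithms for
linear bandits with shared representation. arXiv:2203.15664, 2022.

\end{thebibliography}

\appendix

\section{The Voting Rule}\label{app:vote}

We prove Lemma~\ref{lem:vote} by the two-martingale argument of \cite{ACSZ23}. The proof is
included because we assume only that the observed sample lies in $\cP$, and make no
realizability assumption on $P$.

For every nonempty $Y\subseteq\{\pm1\}^i$, the subgraph of the hypercube induced on $Y$ has an
orientation whose out-degrees are at most the VC dimension of $Y$ \cite{HLW94}. Fix one such
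orientation for each $Y$.

Given a sample $Z'$ of length $i-1$ and a point $\bm x$, put the $i$ points in uniformly random
order. Let $Y$ be the set of labelings of this sequence that belong to $\cP$. At most two
vertices of $Y$ agree with the labels of $Z'$. If there are two, predict at $\bm x$ the label
given by the head of the edge between them. If there is one, predict its label. If there is
none, predict $+1$. Let $\phi(Z',\bm x)$ be the probability of predicting $+1$, and let
$\ell(Z';(\bm x,y))$ be the probability of predicting $-y$. Both are invariant under permuting
$Z'$.

For $Z=(z_1,\dots,z_{2n})$, define $h=\Vote(\cP,Z)$ by
\[
h(\bm x)=+1\quad\Longleftrightarrow\quad\frac1n\sum_{i=n+1}^{2n}\phi(Z_{<i},\bm x)\ge\frac12 .
\]

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
Suppose that $Z'=(z_1',\dots,z_i')\in\cP$ has point sequence $S'$. For a fixed ordering of its
points, the number of leave-one-out mistakes is the out-degree of the true labeling. Averaging
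over orderings gives
\begin{equation}\label{eq:loo}
\sum_{l=1}^i\ell(Z'^{\,-l};z_l')\le\dim(\cP,S').
\end{equation}

For $n<i\le2n$, let $\xi_i=\ell(Z_{<i};z_i)\in[0,1]$ and $\mu_i=\E[\xi_i\mid Z_{<i}]$. All sums
below are over this range. Whenever $h$ errs, the average loss of its $n$ voters is at least
$1/2$. Hence $\err_P(h)\le\frac2n\sum_i\mu_i$.

Since $e^{-\xi}\le1-\xi/2$ on $[0,1]$, we have $\E[e^{\mu_i/2-\xi_i}\mid Z_{<i}]\le1$.
Multiplying these bounds and applying Markov's inequality gives
\[
\Prob\Big[\sum_i\mu_i>2\sum_i\xi_i+2u\Big]\le e^{-u}.
\]

Next, generate $Z$ by applying a uniform permutation to a sample from $P^{2n}$, and condition on
the unpermuted sample. This determines whether $Z\in\cP$ and $\dim(\cP,S)\le v$. Suppose both
hold, so that they also hold for every subsequence. Reveal the permutation from the last
position backwards. Given positions $i+1,\dots,2n$, the entry at position $i$ is uniform among
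the remaining $i$ entries, and it determines $\xi_i$. By \eqref{eq:loo} the conditional mean of
$\xi_i$ is at most $v/i\le v/n$. Since $e^\xi\le1+2\xi$ on $[0,1]$, we get
$\E\exp(\sum_i\xi_i)\le e^{2v}$ under this conditioning. Therefore
\[
\Prob\Big[Z\in\cP,\ \dim(\cP,S)\le v,\ \sum_i\xi_i>2v+u\Big]\le e^{-u}.
\]
Outside the two exceptional events, $Z\in\cP$ and $\dim(\cP,S)\le v$ imply
$\sum_i\mu_i\le4(v+u)$, and hence $\err_P(h)\le8(v+u)/n$.
\end{proof}

\section{Extension to Deep Networks}\label{app:deep}

Suppose that the $k$ features are computed by a ReLU network of fixed architecture, with $L$
layers, $Q$ real parameters and at most $Q$ units. We bound its type by the layer-by-layer count
used in \cite{BHLM19}.

Take $\ell\ge v=Q+kj$ points of $[j]\times X$. Once the activation patterns of the earlier
layers are fixed, the inputs to the units of the next layer are at most $\ell Q$ polynomials of
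degree at most $L$ in $Q$ variables. By Lemma~\ref{lem:warren} they have at most
$(8eL\ell)^Q$ sign vectors. Once all activation patterns are fixed, the $\ell$ outputs are signs
of polynomials of degree at most $L+1$ in $v$ variables. If the points are shattered, then
\[
\ell\log2\le QL\log(8eL\ell)+v\log\frac{8e(L+1)\ell}{v}
\le\frac\ell2+O\big(QL\log(2QL)+v\log(2L)\big).
\]
Since $L\le Q$, the class has type $\big(O(QL\log(2Q)),\,O(k\log(2L))\big)$. By
Theorem~\ref{thm:general}, under any common input distribution and noise level $10^{-5}\eps$,
Algorithm~\ref{alg:basic} solves all $m$ tasks with probability $1-\delta$ from
\[
O\left(\frac{QL\log(2Q)\log(1/\eps)+m\,\big(k\log(2L)+\log(m/\delta)\big)}{\eps}\right)
\]
examples.

\end{document}
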